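\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheoremstyle{stmt}{3pt}{3pt}{\itshape}{}{\bfseries}{}{1em}{(\thmnumber{#2})}
\theoremstyle{stmt}
\newtheorem{stmt}{}[section]
\newcommand{\rf}[1]{(\ref{#1})}
\newcommand{\xhdr}[1]{\paragraph{#1.}}
\newcommand{\eps}{\varepsilon}

\title{Two Exchanges Suffice: \\ A Short Proof that Simplicity Creates Inequity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screening rule is often simplified by pooling applicants who could have been told apart. Kleinberg and Mullainathan showed that when one group of applicants is disadvantaged, every rule that is simple in their sense, and more generally every ``graded'' rule, can be strictly improved in efficiency and equity at once. Their proof rests on a chain of lemmas about likelihood ratios, followed by five separate constructions. We give a self-contained proof of the full theorem, about a page long, that uses one identity and one construction: cut a cell in half, and make two exchanges of applicants across the cut. We also give a short proof of their second result, that simplification rewards the use of group membership. Finally, we show that their disadvantage condition is necessary for the general form of each result.
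\end{abstract}

\section{Introduction}

Schools, employers, and lenders rank applicants by predicted performance, and they have good reasons to keep their predictions simple. A rule that consults a few variables, or follows a shallow decision tree, pools many different applicants under one score. It is no surprise that this costs something in performance. Kleinberg and Mullainathan \cite{km} discovered that it has a second cost. In their model, where one group of applicants is disadvantaged relative to another, they proved two results.
\begin{itemize}
\item \emph{Improvability.} For every simple rule there is another rule that is at least as efficient and at least as equitable at every admission rate, and strictly better on both counts at some rate. The same holds for the larger class of \emph{graded} rules.
\item \emph{Incentives for bias.} If a rule ignores group membership and pools applicants of different quality, then letting it see group membership raises its efficiency and lowers its equity.
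\end{itemize}
The first is the central theorem of their paper and accounts for most of its technical work. It is our main subject.

\xhdr{The original proof}
The argument in \cite{km} has two stages. The first passes from likelihood-ratio dominance to stochastic dominance, then to comparisons of expectations and of conditional expectations, and finally to a lemma about rules that keep the groups apart, in which singleton cells need separate treatment. The second stage removes a few applicants from their cells and makes a new cell of them. This is done in five ways, depending on the rule. The new cell has to travel to its place in the ranking, displacing the cells it passes, and so each case is analyzed through auxiliary unsorted rankings called pseudo-approximators.

\xhdr{The present work: Exchanging applicants}
We \emph{exchange} applicants between cells instead. Every cell then keeps its size and position, and comparing two rules amounts to comparing partial sums. Exchanges also let us treat the two objectives separately: one raises equity and has no effect on efficiency, and the other does the reverse. The same pair of exchanges works for every graded rule.

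The change shortens the first stage too. Since the exchanges supply all the strictness in the theorem, we need only a weak inequality to decide where to make them, and it can be read off from a sum of non-negative terms.

\xhdr{Scope of results}
We prove the theorem in the most general form stated in \cite{km}, with the same hypotheses and the same bound on the number of cells. The whole proof is in Section~\ref{sec:first}, and it invokes no outside result. Sections~\ref{sec:second} and~\ref{sec:disad} are supplements on which it does not depend. They prove the second result, and they answer, for graded and for group-agnostic rules, the question in \cite{km} of how far the disadvantage condition can be weakened.

\section{An Informal Overview of the Proof}

Picture the applicants in a queue, cell by cell, and draw a line through the middle of a cell whose members differ in quality. Two kinds of trade across the line are useful. If an advantaged applicant in front changes places with an equally qualified disadvantaged applicant behind, then no score changes and equity rises. If a weaker applicant in the front half of the cell changes places with a stronger applicant of the same group in the back half, then equity is untouched and efficiency rises.

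For a graded rule the second trade is always available, so we only have to place the line where the first is available too. This is easy if some cell of unequal applicants contains both groups. Otherwise we ask what would happen if each disadvantaged applicant received the score of an advantaged applicant with the same features. An identity shows that their average score would not fall, and this yields the pair we need.

\section{The Model and the Results}

The model and terminology in this section are those of \cite{km}.

\subsection{Applicants and Disadvantage}

An applicant has one of $n$ \emph{feature vectors} $x$, and a \emph{group} $\gamma$ that is either $A$ (advantaged) or $D$ (disadvantaged). A pair $(x,\gamma)$ is a \emph{row}. It has measure $\mu(x,\gamma)>0$, and these measures sum to $1$. The applicant's \emph{productivity} $f(x)$ depends only on $x$, and is different for different $x$. For a non-empty set of rows $S$, we write $\mu(S)$ for its measure and $\theta(S)$ for its $\mu$-weighted average productivity. There are two assumptions.

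\begin{stmt}\label{disad}
\emph{(Disadvantage.)} The ratio $\mu(x,D)/\mu(x,A)$ strictly decreases as $f(x)$ increases.
\end{stmt}

\begin{stmt}\label{generic}
\emph{(Genericity.)} Distinct non-empty sets of rows have distinct averages $\theta$, unless both lie within a single pair $\{(x,A),(x,D)\}$, where equality is forced.
\end{stmt}

Using \rf{disad} and linear interpolation, we fix a strictly decreasing $\lambda:\mathbb{R}\to\mathbb{R}$ such that
\[
\mu(x,D)=\lambda(f(x))\,\mu(x,A)\qquad\text{for all }x.
\]

\subsection{Approximators}

An \emph{$f$-approximator} divides the population into a list of at most $B$ \emph{cells} of positive measure, where $B\ge 2n$ is fixed. A row may be shared among several cells. The \emph{value} $\theta(C)$ of a cell is the average productivity of its members, and the list must be in non-increasing order of value. A cell is \emph{trivial} if all its members have the same productivity, and an approximator is \emph{non-trivial} if it has a non-trivial cell.

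An approximator $g$ is \emph{discrete} if no row is shared. In this case $g(x,\gamma)$ denotes the value of the cell containing $(x,\gamma)$, and we put $C^{\langle\gamma\rangle}=\{x:(x,\gamma)\in C\}$.

\begin{stmt}\label{graded}
An $f$-approximator is \emph{graded} if it is discrete and non-trivial, and for each cell $C$ one of the sets $C^{\langle A\rangle}$, $C^{\langle D\rangle}$ contains the other.
\end{stmt}

When feature vectors are Boolean strings, a discrete non-trivial approximator is \emph{simple} if each cell is defined by fixing some of the coordinates, possibly including $\gamma$. For such a cell the two sets in \rf{graded} are equal or one is empty, so simple approximators are graded.

A discrete approximator $g$ is \emph{group-agnostic} if $C^{\langle A\rangle}=C^{\langle D\rangle}$ for every cell. For such a $g$, we form $\chi(g)$ by splitting every cell by group and then merging cells of equal value.

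\subsection{Admission Rules and Main Results}

At \emph{admission rate} $r\in(0,1]$, the approximator $g$ admits its cells in order until it has admitted measure $r$, taking a proportional sample of the last cell it reaches. Let $V^*_g(r)$ be the total productivity admitted, and $W^*_g(r)$ the measure of $D$-applicants admitted. The \emph{efficiency} of $g$ is $V^*_g(r)/r$ and its \emph{equity} is $W^*_g(r)/r$. Rules are always compared at equal rates, so we work with $V^*_g$ and $W^*_g$. Both are linear between consecutive cell boundaries.

We say that $h$ \emph{strictly improves} $g$ if $V^*_h\ge V^*_g$ and $W^*_h\ge W^*_g$ at all rates, and at some one rate both inequalities are strict. It strictly improves $g$ \emph{in efficiency} if $V^*_h\ge V^*_g$ at all rates, strictly at some rate. Strict improvement \emph{in equity} is defined likewise with $W^*$.

The two results, numbered (3.12) and (3.10) in \cite{km}, assume \rf{disad} and \rf{generic}.

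\begin{stmt}\label{first}
For every graded $f$-approximator, and so for every simple one, there is an $f$-approximator that strictly improves it.
\end{stmt}

\begin{stmt}\label{second}
Let $g$ be non-trivial and group-agnostic. Passing from $g$ to $\chi(g)$ is a strict improvement in efficiency, and passing back is a strict improvement in equity.
\end{stmt}

\section{An Example}

Take $100$ applicants, each either strong ($f=1$) or weak ($f=0$). Group $A$ has $40$ strong and $20$ weak members, and group $D$ has $10$ strong and $30$ weak members. Let $g$ have one cell $C$ for group $A$ and one cell $E$ for group $D$.

Cut $C$ into identical halves $C'$ and $C''$. Exchange five strong $A$-applicants in $C'$ with five strong $D$-applicants in $E$. Also exchange five weak $A$-applicants in $C'$ with five strong ones in $C''$. In the table, each pair counts (strong, weak) applicants.
\begin{center}
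\begin{tabular}{|c|ccc|ccc|}
\hline
 & \multicolumn{3}{c|}{after the cut} & \multicolumn{3}{c|}{after the exchanges}\\
cell & $A$ & $D$ & value & $A$ & $D$ & value\\ \hline
$C'$  & $(20,10)$ & $(0,0)$   & $2/3$ & $(20,5)$  & $(5,0)$  & $5/6$\\
$C''$ & $(20,10)$ & $(0,0)$   & $2/3$ & $(15,15)$ & $(0,0)$  & $1/2$\\
$E$   & $(0,0)$   & $(10,30)$ & $1/4$ & $(5,0)$   & $(5,30)$ & $1/4$\\ \hline
\end{tabular}
\end{center}
The cell boundaries stay at $30$, $60$, and $100$ applicants. At these points the total productivity admitted goes from $(20,40,50)$ to $(25,40,50)$, and the number of $D$-applicants admitted goes from $(0,0,40)$ to $(5,5,40)$. Neither count falls anywhere, and both rise at the cut.

\section{Proof of First Result: Graded Functions are Improvable}\label{sec:first}

\subsection{A Lemma about Where to Cut}

\begin{stmt}\label{cut}
Every graded $f$-approximator $g$ has a non-trivial cell $C$ such that, for some feature vector $x$,
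\[
g(x,A)\ \ge\ \theta(C)\ \ge\ g(x,D).
\]
\end{stmt}

\begin{proof}
If a non-trivial cell meets both groups, then by \rf{graded} it contains both rows of some $x$, and we are done. Otherwise every cell $C$ is trivial or lies within one group, so for each group $\gamma$,
\[
\sum_{x\in C^{\langle\gamma\rangle}}\mu(x,\gamma)\,\bigl(\theta(C)-f(x)\bigr)=0 .
\]
Write $a_x=g(x,A)$ and $d_x=g(x,D)$. Adding these equations over all cells, with weight $1$ for $\gamma=D$ and with weight $\lambda(\theta(C))$ for $\gamma=A$, gives
\[
\sum_x\mu(x,D)\,\bigl(d_x-f(x)\bigr)=0
\qquad\text{and}\qquad
\sum_x\mu(x,A)\,\lambda(a_x)\bigl(a_x-f(x)\bigr)=0 .
\]
Using these in turn, together with $\mu(x,D)=\lambda(f(x))\mu(x,A)$, we get
\begin{align}
\sum_x\mu(x,D)\,(a_x-d_x)
&=\sum_x\mu(x,D)\,\bigl(a_x-f(x)\bigr)\notag\\
&=\sum_x\mu(x,A)\,\bigl(\lambda(f(x))-\lambda(a_x)\bigr)\bigl(a_x-f(x)\bigr)\ \ge\ 0,\label{eq:key}
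\end{align}
where each term of the last sum is non-negative because $\lambda$ is decreasing.

An $x$ with both rows in trivial cells has $a_x=d_x=f(x)$, and contributes nothing to the left side of \eqref{eq:key}. The remaining feature vectors form a non-empty set, since $g$ is non-trivial, and so one of them has $a_x\ge d_x$. Let $C$ be a non-trivial cell containing a row of this $x$. Then $\theta(C)$ equals $a_x$ or $d_x$, and the claim follows.
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of \rf{first}]
Let $g$ be graded, and take $C$ and $x$ from \rf{cut}. The larger of $C^{\langle A\rangle}$ and $C^{\langle D\rangle}$ includes every feature vector that occurs in $C$. Hence $C$ contains two rows $(u,\gamma)$ and $(v,\gamma)$ of the same group with $f(u)<f(v)$.

Replace $C$ by two consecutive cells $C',C''$, each holding half of every row of $C$. This changes neither $V^*_g$ nor $W^*_g$. Call the boundary between $C'$ and $C''$ the \emph{cut}. By \rf{generic}, no other cell of $g$ has the value $\theta(C)$. So by \rf{cut}, the row $(x,A)$ was in $C$ or an earlier cell, and $(x,D)$ was in $C$ or a later cell. For small $\eps>0$ we can therefore make both of the following exchanges.
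\begin{itemize}
\item[(i)] Exchange measure $\eps$ of $(x,A)$ in a cell before the cut with measure $\eps$ of $(x,D)$ in a cell after the cut.
\item[(ii)] Exchange measure $\eps$ of $(u,\gamma)$ in $C'$ with measure $\eps$ of $(v,\gamma)$ in $C''$.
\end{itemize}
Let $h$ be the resulting list of cells.

The exchanges preserve the measure of every cell. The only values that change are $\theta(C')$, which rises by $O(\eps)$, and $\theta(C'')$, which falls by the same amount. As $C$ was tied with no other cell, $h$ is still sorted when $\eps$ is small. Being discrete and non-trivial, $g$ has at most $2n-1$ cells, so $h$ has at most $2n\le B$. Thus $h$ is an $f$-approximator.

Now consider the totals admitted up to a cell boundary. Exchange (i) moves measure $\eps$ of $D$-applicants forward across the cut, and changes no cell's total productivity. Exchange (ii) moves productivity $\eps(f(v)-f(u))>0$ forward across the cut, and changes no cell's measure of $D$-applicants. Hence $V^*_h\ge V^*_g$ and $W^*_h\ge W^*_g$ at every boundary, and both inequalities are strict at the cut. All four functions are linear between consecutive boundaries, so the weak inequalities hold at every rate.
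\end{proof}

\section{Proof of Second Result: Splitting by Group}\label{sec:second}

The calculation in \eqref{eq:key}, applied to a single cell, also leads to the second result.

\begin{proof}[Proof of \rf{second}]
Let $h=\chi(g)$, and write $C_A$ and $C_D$ for the parts of a cell $C$ of $g$ in the two groups. By \rf{generic}, the cells of $h$ are the trivial cells of $g$ and the two parts of each non-trivial cell. With $t=\theta(C_A)$, we have $\sum_{x\in C^{\langle A\rangle}}\mu(x,A)(t-f(x))=0$, and hence
\[
\mu(C_D)\,\bigl(t-\theta(C_D)\bigr)
=\sum_{x\in C^{\langle A\rangle}}\mu(x,A)\,\bigl(\lambda(f(x))-\lambda(t)\bigr)\bigl(t-f(x)\bigr).
\]
Every term with $f(x)\ne t$ is positive. Since $\theta(C)$ is a weighted average of $\theta(C_A)$ and $\theta(C_D)$,
\begin{equation}\label{eq:split}
\theta(C_A)\ge\theta(C)\ge\theta(C_D),\quad\text{both strictly if $C$ is non-trivial.}
\end{equation}

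\emph{Efficiency.} At any rate, $g$ admits a proportional sample of each cell of $h$. Among such selections of a given total measure, taking the cells of $h$ in order of value gives the greatest productivity. So $V^*_h\ge V^*_g$.

\emph{Equity.} Suppose that at some rate $h$ admits more $D$-applicants than $g$, and therefore fewer $A$-applicants. Then there are cells $C,E$ of $g$ such that $h$ admits more of $C_D$, and less of $E_A$, than $g$ does. Thus $g$ has begun $E$ without finishing $C$, while $h$ has begun $C_D$ without finishing $E_A$. With \eqref{eq:split}, this gives
\[
\theta(E)\ge\theta(C)\ge\theta(C_D)\ge\theta(E_A)\ge\theta(E).
\]
So $C$ and $E$ are trivial and of equal value, which means that $C=E$ is a cell of both $g$ and $h$. Both rules sample this cell proportionally, so $h$ cannot admit more of one part and less of the other. Hence $W^*_h\le W^*_g$.

\emph{Strictness.} At the first position where the two lists differ, let $g$ have the cell $C$ and let $h$ have the cell $F$. The same rows remain to be listed in both, so $\theta(F)\ge\theta(C_A)\ge\theta(C)$. By \rf{generic} and \eqref{eq:split}, the later cells of $g$ and the $D$-parts of its remaining non-trivial cells all have value below $\theta(C)$. So $F$ is the $A$-part of a non-trivial cell, and $\theta(F)>\theta(C)$ by \rf{generic}. Moreover $C$ contains $D$-applicants and $F$ does not. At rates just beyond the common initial cells, we therefore have $V^*_h>V^*_g$ and $W^*_h<W^*_g$.
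\end{proof}

\section{The Necessity of the Disadvantage Condition}\label{sec:disad}

Kleinberg and Mullainathan \cite[Section 7]{km} show that a gap between the group means is not enough for their results, and they ask for the weakest condition that is. Under genericity, the answer is their own condition.

\begin{stmt}\label{converse}
If \rf{generic} holds and \rf{disad} fails, then the conclusions of \rf{first} and \rf{second} both fail.
\end{stmt}

\begin{proof}
There are feature vectors $u,v$, consecutive in order of productivity, with $f(u)<f(v)$ and $\mu(u,D)/\mu(u,A)\le\mu(v,D)/\mu(v,A)$. Let $C=\{u,v\}\times\{A,D\}$. The share of $v$ in $C_D$ is at least its share in $C_A$, so with \rf{generic} we have
\[
f(v)>\theta(C_D)>\theta(C_A)>f(u).
\]
Let $g_0$ be the group-agnostic approximator whose only non-trivial cell is $C$, and let $(s,t)$ be the interval of rates that $C$ occupies. Then $g=\chi(g_0)$ replaces $C$, in place, by $C_D$ followed by $C_A$. So $W^*_g>W^*_{g_0}$ on $(s,t)$, and the conclusion of \rf{second} fails.

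The approximator $g$ is graded, and we claim that no $h$ strictly improves it. At rates outside $(s,t)$, it admits the most productive applicants available, so its efficiency cannot be exceeded. If $V^*_h\ge V^*_g$, then $h$ must likewise admit exactly the rows with $f>f(v)$ at rate $s$, and exactly those with $f\ge f(u)$ at rate $t$. Between these rates it therefore admits just the members of $C$. Since $g$ takes the $D$-applicants of $C$ first, $W^*_h\le W^*_g$ on $(s,t)$. Thus at no rate is $h$ strictly better on both counts.
\end{proof}

\section{Further Related Work}

Besides the model and the two results, we owe several ideas to \cite{km}: moving a small measure of applicants, using genericity to keep cells in order, and looking for a feature vector whose $A$-row is ranked ahead of its $D$-row. Our \rf{cut} takes the place of their lemma (5.3), whose proof also compares the two groups' partitions under the distribution of group $D$. The last step of \eqref{eq:key} is the classical device behind Chebyshev's inequality for similarly ordered sequences \cite{hlp}, and \eqref{eq:split} is a standard consequence of likelihood-ratio dominance (see \cite{milgrom}). Exchange (ii) is a mean-preserving spread of the scores in the sense of Rothschild and Stiglitz \cite{rs}. Our contribution to the proof of \rf{first} is the pair of exchanges across one cut, and the observation that a weak inequality is all they require.

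Agarwal \cite{agarwal-thesis,agarwal} establishes a result of the same kind for the accuracy and fairness of simple classifiers. We have not compared our argument with the proofs there; the only earlier proof of \rf{first} itself that we know is the one in \cite{km}. Garg, Kim, and Reingold \cite{gkr} show that refining a calibrated predictor improves the selection rules that can be built on it, under a range of fairness measures. The efficiency step in Section~\ref{sec:second} is an instance of the same principle, which goes back to Blackwell \cite{blackwell}.

\section{Conclusion}

A graded rule can be improved because it makes two mistakes across a single point of its ranking. It admits some weaker applicants while stronger ones from the same group wait, and it admits some advantaged applicants while equally productive disadvantaged ones wait. Each mistake can be partly corrected at no cost to the other objective. The disadvantage condition is used only to show that such a point exists.

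We leave one question open. The cells in the proof of \rf{converse} need not be definable by fixing Boolean coordinates. That proof therefore does not identify the weakest condition under which all \emph{simple} approximators, as opposed to all graded ones, are strictly improvable.

\end{document}
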